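\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{rema}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short analysis of the Hanke--Raus rule for IRSGD]{A short analysis of the Hanke--Raus rule for iteratively regularized stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.}
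Bajpai, Mittal and Giri stated that iteratively regularized stochastic gradient descent, stopped by the Hanke--Raus rule, converges in mean square to a solution of a nonlinear ill-posed system. We give a short, self-contained analysis based on one two-sided inequality. It needs neither an auxiliary discrepancy principle nor the classical argument with an index of minimal residual. We assume a continuous bounded derivative and the tangential cone condition on a ball around a solution, suitable step sizes, summable damping and the usual noise condition. For an initial guess inside the ball, the distance from the stopped iterate to the solution set then tends to zero almost surely. Mean-square convergence to a single solution follows under two further properties, both asserted in the original proof: the stopped iterates are uniformly bounded, and an exact-data iterate that solves the system equals the exact-data limit. We give simple sufficient conditions for each. Two counterexamples show that neither can be omitted, so the original statement needs this correction.
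\end{quote}

\section{Introduction}

Let $U,Y_0,\dots,Y_{P-1}$ be real Hilbert spaces and let $F_i:\D(F_i)\subset U\to Y_i$ be Fr\'echet differentiable. We study the ill-posed system
\begin{equation}\label{system}
F_i(u)=y_i^\dagger,\qquad i=0,1,\dots,P-1.
\end{equation}
We abbreviate it to $F(u)=y^\dagger$, where $F=(F_0,\dots,F_{P-1})$ maps $\D(F)=\bigcap_i\D(F_i)$ into the Hilbert product of the $Y_i$. A solution is to be recovered from data $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$, without knowledge of $\delta$.

The Landweber iteration for such problems was analyzed by Hanke, Neubauer and Scherzer \cite{HNS} under the tangential cone condition. Scherzer \cite{Sch} added a term that pulls the iterates towards the initial guess $u_0$. Jin, Zhou and Zou \cite{JZZ} treated stochastic gradient descent (SGD), which uses one random equation per step, with a priori stopping. The two modifications together give \emph{iteratively regularized stochastic gradient descent} (IRSGD):
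\begin{equation}\label{irsgd}
u_{k+1}^\delta=u_k^\delta-\omega_kF_{i_k}'(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_k(u_k^\delta-u_0),\qquad u_0^\delta=u_0.
\end{equation}
The $i_k$ are independent and uniform on $\{0,\dots,P-1\}$, and $\omega_k,\lambda_k$ are prescribed numbers. We write $u_k$ for the iterates obtained from $y^\dagger$ with the same indices.

Since $\delta$ is unknown, the discrepancy principle is unavailable. Following Hanke and Raus \cite{HR} and Real \cite{Real}, one stops at a minimizer $k_*$ of
\begin{equation}\label{psi}
\Psi(k,y^\delta):=(k+a)\|F(u_k^\delta)-y^\delta\|^2,\qquad a\ge1\text{ fixed}.
\end{equation}
By Bakushinskii's theorem \cite{Bak}, convergence of such a rule requires a restriction on the noise. Bajpai, Mittal and Giri \cite{BMG} proposed \eqref{irsgd} with this rule. Their main result \cite[Theorem~3.2]{BMG} states that, under a local tangential cone condition, restrictions on the parameters and a noise condition, there is a solution $u^\dagger$ of \eqref{system} with
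\begin{equation}\label{goal}
\E\big[\|u_{k_*}^\delta-u^\dagger\|^2\big]\to0\qquad\text{as }\delta\to0.
\end{equation}
In their proof $u^\dagger=\lim_ku_k$, so this solution may depend on the sample path. A related continuous-time method is studied in \cite{SBG}, where the rule is applied to the expected residual and the stopping time is not random.

The proof in \cite{BMG} has two long parts. The first, modeled on \cite{Real,ZJ}, introduces a modified discrepancy principle, studies its termination, and compares its index with $k_*$. The second treats exact data by the method of \cite{HNS,Sch}. One shows that the error norms converge, selects an index of minimal residual between two given indices, and estimates inner products by unrolling the recursion. This pattern remains in current use; see \cite[Theorem~3.7]{GLT}.

We replace both parts by the observation that square-summable residuals satisfy
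\begin{equation}\label{liminf}
\liminf_{m\to\infty}\Psi(m,y^\dagger)=0.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item \emph{The functional $\Psi$ itself proves convergence for exact data.} We use the one-step estimate backwards in time, with a later iterate in place of a solution. It telescopes to $\|u_n-u_m\|^2\le T_n+\mathrm{const}\cdot\Psi(m,y^\dagger)$ for $n\le m$, where $T_n\to0$. By \eqref{liminf}, the iterates form a Cauchy sequence.
\item \emph{No second stopping rule is needed.} Comparison of $k_*$ with a fixed index turns \eqref{liminf} into $\Psi(k_*,y^\delta)\to0$.
\item \emph{We prove the main theorem of \cite{BMG} in a corrected form.} Under Assumptions~\ref{A1} and~\ref{A2}, which follow from the hypotheses used there, the distance from $u_{k_*}^\delta$ to the solution set tends to zero almost surely. We obtain \eqref{goal} when the following also hold:
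\begin{itemize}
\item[(S)] almost surely, every $u_k$ that solves \eqref{system} equals $u^\dagger=\lim_ju_j$;
\item[(B)] there is a constant that bounds $\|u_{k_*}^\delta\|$ almost surely for all small $\delta$.
\end{itemize}
Corollary~\ref{cor} gives sufficient conditions for each, covering all bounded linear problems.
\item \emph{The correction cannot be avoided.} Property (S) is asserted in Case~I of the proof of \cite[Theorem~3.2]{BMG}, and (B) is contained in the assertion of \cite[Lemma~2.3]{BMG}. Neither follows from the hypotheses. For each of them we give an example in which only that property fails and \eqref{goal} is false.
\end{itemize}

The other ingredients are known. The use of the cone condition to compare iterates with one of small residual is the idea of \cite{HNS}. The forward estimate and the passage to noisy data follow \cite{HNS,JZZ}, and the damping is treated by convexity, as is customary for Halpern's iteration \cite{Hal}. Testing the minimum against a trial parameter is standard for heuristic rules \cite{HR,Jin}. Working on a single event of probability one is the approach of Huang, Jin, Lu and Zhang \cite{HJLZ}, also taken in \cite{BMG,GJ}. Our proofs do not rely on any result of these papers.

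\medskip
\textbf{Outline.} Section~\ref{sec2} contains the assumptions, the basic inequality and the analysis of the rule. The convergence theorems are proved in Section~\ref{sec3}. The counterexamples, which the proofs do not use, are in Section~\ref{sec4}.

\section{The IRSGD method in Hilbert spaces}\label{sec2}

We write $B_\rho(u)$ for the closed ball with center $u$ and radius $\rho$. The sampled residual is $r_k^\delta:=F_{i_k}(u_k^\delta)-y_{i_k}^\delta$, and $r_k$ is its exact-data counterpart.

\subsection{Assumptions}

\begin{assum}\label{A1}
There are a solution $\hat u$ of \eqref{system}, radii $0<\rho<R$ and a set $\B$ with the following properties.
\begin{itemize}
\item[(i)] $\|u_0-\hat u\|\le\rho$ and $B_R(\hat u)\subset\B\subset\D(F)$.
\item[(ii)] Each $F_i'$ is continuous on $\B$ with $\|F_i'\|\le L$ there, and for some $\eta\in[0,1)$,
\begin{equation}\label{tcc}
\|F_i(v)-F_i(u)-F_i'(u)(v-u)\|\le\eta\|F_i(v)-F_i(u)\|,\qquad u,v\in\B.
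\end{equation}
\item[(iii)] $0<\omega\le\omega_k\le\Omega$, $\ 0\le\lambda_k\le\lm<1$, $\ \sum_k\lambda_k<\infty$, and
\[
\gamma:=1-\eta-\frac{\Omega L^2}{2(1-\lm)}>0.
\]
\end{itemize}
\end{assum}

\begin{Rule}[Hanke--Raus]\label{rule}
Call $k$ admissible if $u_0^\delta,\dots,u_k^\delta\in\D(F)$. Let $k_*=k_*(y^\delta)$ minimize \eqref{psi} over the admissible $k$, with ties broken in any measurable way.
\end{Rule}

\begin{assum}[Noise condition]\label{A2}
There is $\varkappa>0$ such that
\[
\|F(u_k^\delta)-y^\delta\|\ge\varkappa\|y^\delta-y^\dagger\|>0
\]
for all noisy data $y^\delta$ in the given family and all admissible $k$.
\end{assum}

This condition makes $\Psi(k,y^\delta)$ grow at least linearly in $k$. Hence $k_*$ exists, and
\begin{equation}\label{noise}
k_*\|y^\delta-y^\dagger\|^2\le\varkappa^{-2}\,\Psi(k_*,y^\delta).
\end{equation}

\begin{rema}[The hypotheses of \cite{BMG}]\label{compare}
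The rule and the noise condition are those of \cite{BMG}, where $y^\delta\ne y^\dagger$ is likewise needed for the existence of $k_*$. Continuity of $F_i'$ is not listed there, but is invoked in the proof of \cite[Lemma~3.2]{BMG}. That paper takes $\B=B_{\rho+c}(u_0)$, where $c=c(\rho)$ is the positive root of
\begin{equation}\label{c}
\frac{c^2}{1+\varrho}=\big((1-\lm)c+\lm\rho\big)^2+\Big(\frac{\lm\rho\,\Omega L}{\kappa}\Big)^2.
\end{equation}
Here $\kappa\in(0,1)$, and $\varrho>0$ satisfies $(1+\varrho)(1-\lm)^2<1$. In place of $\gamma>0$ it requires $L\le1/(2\omega)$, $\lm<1/2$ and, for some $\tau>1$,
\begin{equation}\label{Dcond}
2\omega(1-\lm)(1-\eta)-\Omega^2L^2-\kappa^2>\frac{2\Omega(1+\eta)}{\tau}+\frac{\varrho c^2}{1+\varrho}.
\end{equation}
These are (2.5) and (2.6) of \cite{BMG}, rearranged. Equation \eqref{c} gives $c>(1-\lm)c+\lm\rho$, so we may take $R=c>\rho$. Inequality \eqref{Dcond} and $\omega\le\Omega$ give $\gamma>0$. Thus Assumption~\ref{A1} holds in the setting of \cite{BMG}.
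\end{rema}

\subsection{Analysis of Rule \ref{rule}}

The next lemma bounds the change of the distance to a point $v$ in both directions. The point $v$ need not be a solution.

\begin{lemma}\label{step}
Let Assumption~\ref{A1} hold and put $C:=4\Omega/\gamma$. For any data $y^\delta$, exact or not, let $u_k^\delta,v\in\B$ and $\varepsilon:=\|F(v)-y^\delta\|$. Then
\begin{align}
\|u_{k+1}^\delta-v\|^2&\le(1-\lambda_k)\|u_k^\delta-v\|^2+\lambda_k\|u_0-v\|^2-\gamma\omega\|r_k^\delta\|^2+C\varepsilon^2,\label{fwd}\\
\|u_k^\delta-v\|^2&\le\|u_{k+1}^\delta-v\|^2+2\lambda_k\|u_k^\delta-u_0\|\|u_k^\delta-v\|+6\Omega\|r_k^\delta\|^2+2\Omega\varepsilon^2.\label{bwd}
\end{align}
\end{lemma}

\begin{proof}
Write $u=u_k^\delta$, $i=i_k$, $r=r_k^\delta$ and $g=F_i'(u)^*r$. The vector $F_i(u)-F_i(v)$ is within $\varepsilon$ of $r$, so \eqref{tcc} gives $\|F_i'(u)(u-v)-r\|\le\eta\|r\|+2\varepsilon$. Therefore
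\begin{equation}\label{key}
\big|\langle g,u-v\rangle-\|r\|^2\big|\le\eta\|r\|^2+2\varepsilon\|r\|.
\end{equation}
We have $u_{k+1}^\delta=(1-\lambda_k)\big(u-\frac{\omega_k}{1-\lambda_k}g\big)+\lambda_ku_0$. By convexity of the squared norm,
\[
\|u_{k+1}^\delta-v\|^2\le(1-\lambda_k)\|u-v\|^2+\lambda_k\|u_0-v\|^2+\omega_k\Big[\frac{\omega_k\|g\|^2}{1-\lambda_k}-2\langle g,u-v\rangle\Big].
\]
By \eqref{key} and $\|g\|\le L\|r\|$, the bracket is at most $4\varepsilon\|r\|-2\gamma\|r\|^2\le4\varepsilon^2/\gamma-\gamma\|r\|^2$. This is \eqref{fwd}. For \eqref{bwd}, note that
\[
\|u-v\|^2-\|u_{k+1}^\delta-v\|^2\le2\langle u-u_{k+1}^\delta,u-v\rangle=2\omega_k\langle g,u-v\rangle+2\lambda_k\langle u-u_0,u-v\rangle,
\]
and that $\langle g,u-v\rangle\le3\|r\|^2+\varepsilon^2$ by \eqref{key}.
\end{proof}

With $v=\hat u$, inequality \eqref{fwd} and induction give
\begin{equation}\label{ball}
\|u_k^\delta-\hat u\|^2\le\rho^2+Ck\|y^\delta-y^\dagger\|^2\qquad\text{whenever }u_0^\delta,\dots,u_{k-1}^\delta\in\B.
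\end{equation}
In particular, the exact iterates never leave $B_\rho(\hat u)$. This ball lies in the interior of $\B$, where a step of \eqref{irsgd} is a continuous function of the iterate and the data. So on every sample path, each fixed $k$ is admissible for small $\delta$, and
\begin{equation}\label{stab}
u_k^\delta\to u_k,\qquad\Psi(k,y^\delta)\to\Psi(k,y^\dagger)\qquad\text{as }\delta\to0.
\end{equation}

\begin{lemma}\label{small}
Under Assumption~\ref{A1}, the event
\[
\mathcal E:=\Big\{\sum_{k=0}^\infty\|F(u_k)-y^\dagger\|^2<\infty\Big\}
\]
has probability one, and \eqref{liminf} holds on $\mathcal E$. If Assumption~\ref{A2} also holds, then $\Psi(k_*,y^\delta)\to0$ on $\mathcal E$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Summing \eqref{fwd} for exact data and $v=\hat u$ gives $\gamma\omega\sum_k\|r_k\|^2\le\rho^2(1+\sum_k\lambda_k)$. Since $i_k$ is uniform and independent of $u_k$, we have $\E\|F(u_k)-y^\dagger\|^2=P\,\E\|r_k\|^2$. The series defining $\mathcal E$ therefore has finite expectation, and $\mathbb P(\mathcal E)=1$. On $\mathcal E$, \eqref{liminf} holds because $\sum_k(k+a)^{-1}=\infty$. Finally, the minimality of $k_*$ and \eqref{stab} give
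\[
\limsup_{\delta\to0}\Psi(k_*,y^\delta)\le\inf_k\Psi(k,y^\dagger)=0.\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec3}

Both theorems below are proved along a fixed sample path in $\mathcal E$. The comparison point $v$ may thus depend on the whole path, and the randomness of $k_*$ causes no difficulty.

\subsection{Convergence for exact data}

\begin{theorem}\label{exact}
Let Assumption~\ref{A1} hold. On $\mathcal E$ the iterates $u_k$ converge to a solution $u^\dagger\in B_\rho(\hat u)$ of \eqref{system}. Moreover, $\E\|u_k-u^\dagger\|^2\to0$.
\end{theorem}

\begin{proof}
Put $T_n:=\sum_{k\ge n}(8\rho^2\lambda_k+6\Omega\|r_k\|^2)$, so that $T_n\to0$. Sum \eqref{bwd} over $n\le k<m$ with $v=u_m$. As all iterates lie in $B_\rho(\hat u)$, we obtain
\begin{equation}\label{cauchy}
\|u_n-u_m\|^2\le T_n+2\Omega(m-n)\|F(u_m)-y^\dagger\|^2\le T_n+2\Omega\,\Psi(m,y^\dagger).
\end{equation}
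By Lemma~\ref{small} we can let $m\to\infty$ along a subsequence on which $\Psi(m,y^\dagger)\to0$. The triangle inequality through $u_m$ then gives $\|u_n-u_l\|\le\sqrt{T_n}+\sqrt{T_l}$ for all $n$ and $l$. Hence $u_k$ converges to some $u^\dagger\in B_\rho(\hat u)$. Since the residuals tend to zero, $F(u^\dagger)=y^\dagger$. The last claim follows by bounded convergence.
\end{proof}

\subsection{The regularization property}

Let
\[
Z:=\{u^\dagger\}\cup\{u_k:F(u_k)=y^\dagger\}\subset B_\rho(\hat u)
\]
be the set of solutions that the exact iteration reaches, in finite time or in the limit. Property (S) says that $Z=\{u^\dagger\}$ almost surely.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $k_*$ be given by Rule~\ref{rule}. Then
\begin{equation}\label{as}
\dist(u_{k_*}^\delta,Z)\to0\quad\text{almost surely as }\delta\to0.
\end{equation}
Under \textup{(B)}, this convergence also holds in mean square. In particular, \textup{(S)} implies $u_{k_*}^\delta\to u^\dagger$ almost surely, and \textup{(S)} and \textup{(B)} together imply
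\[
\E\big[\|u_{k_*}^\delta-u^\dagger\|^2\big]\to0\qquad\text{as }\delta\to0.
\]
\end{theorem}

\begin{proof}
Fix a path in $\mathcal E$. By \eqref{noise} and Lemma~\ref{small},
\[
\beta_\delta:=Ck_*\|y^\delta-y^\dagger\|^2\to0.
\]
Once $\rho^2+\beta_\delta\le R^2$, induction with \eqref{ball} shows that $u_k^\delta\in B_R(\hat u)\subset\B$ for all $k\le k_*$.

Fix $n\ge1$. If $k_*\ge n$, we sum \eqref{fwd} over $n\le k<k_*$ with $v=u^\dagger$ and get
\[
\|u_{k_*}^\delta-u^\dagger\|^2\le\|u_n^\delta-u^\dagger\|^2+4\rho^2\sum_{k\ge n}\lambda_k+\beta_\delta.
\]
For small $\delta$, Lemma~\ref{small} and \eqref{stab} prevent $k_*$ from being any of the finitely many $k<n$ with $\Psi(k,y^\dagger)>0$. So if $k_*<n$, then $u_{k_*}\in Z$ and $\dist(u_{k_*}^\delta,Z)\le\max_{k<n}\|u_k^\delta-u_k\|$. Applying \eqref{stab} to the two bounds yields
\[
\limsup_{\delta\to0}\dist(u_{k_*}^\delta,Z)^2\le\|u_n-u^\dagger\|^2+4\rho^2\sum_{k\ge n}\lambda_k.
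\]
The right side tends to zero as $n\to\infty$, by Theorem~\ref{exact}. This proves \eqref{as}. Under (B) the distances are uniformly bounded, and bounded convergence applies.
\end{proof}

This completes the proof of the main result. We add some cases in which (S) and (B) can be checked in advance.

\begin{cor}\label{cor}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{itemize}
\item[(a)] Property \textup{(B)} holds if $\D(F)$ is bounded. It also holds if, for all small $\delta$, the iterates before $k_*$ lie in $\B$ almost surely; this is automatic when $\B=\D(F)$.
\item[(b)] Property \textup{(S)} holds in each of the following cases: no exact iterate solves \eqref{system}; the solution in $B_\rho(\hat u)$ is unique; $\lambda_k=0$ for all $k$; or $\ker F'(\hat u)\subset\ker F'(u)$ for all $u\in B_\rho(\hat u)$.
\end{itemize}
One condition from \textup{(a)} and one from \textup{(b)} give \eqref{goal}. In particular, \eqref{goal} holds if the $F_i$ are bounded linear operators on $U$.
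\end{cor}

\begin{proof}
(a) The first case is clear. In the second, \eqref{ball}, \eqref{noise} and the minimality of $k_*$ give $\|u_{k_*}^\delta-\hat u\|^2\le\rho^2+C\varkappa^{-2}\Psi(0,y^\delta)$. This bound is not random and stays bounded as $\delta\to0$.

(b) The first two cases are clear. If all $\lambda_k$ vanish, every solution is fixed by every exact step. In the last case put $\mathcal N=\ker F'(\hat u)$. The ranges of the operators $F_i'(u_k)^*$ lie in $\mathcal N^\perp$, so $Z\subset u_0+\mathcal N^\perp$. By \eqref{tcc} with $u=\hat u$, also $Z\subset\hat u+\mathcal N$. These affine spaces meet in one point.

For linear operators take $\B=U$ and use the last case of (b).
\end{proof}

\section{Counterexamples and discussion}\label{sec4}

Both examples satisfy all hypotheses of \cite[Theorem~3.2]{BMG}. We take $y^\dagger=0$, $\hat u=0$ and
\[
\rho=1,\quad\omega=\tfrac19,\quad\Omega=\tfrac18,\quad L=\tfrac{16}5,\quad\eta=\kappa=\lm=\tfrac1{10}.
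\]
Then $L\le1/(2\omega)$, and the left side of \eqref{Dcond} equals $1/100$. For small $\varrho$ the root of \eqref{c} satisfies $c<2$, so \eqref{Dcond} holds when $\varrho$ is small and $\tau$ is large. It therefore suffices to check Assumption~\ref{A1}(ii) on $B_3(u_0)$, together with the noise condition.

\subsection{Without (S) there may be no limit}

The damping can move an iterate off a solution, and the iteration may then reach another one. Let $P=1$, $U=Y_0=\R^3$, $u_0=(0,1,0)$, $\sigma=1/100$ and $q=1+0.9\sigma^2$. Near $B_3(u_0)$ put
\[
F(s,t,w)=3\big(f(s,t),\,w/q,\,0\big),\qquad f(s,t)=\frac{t}{1+\sigma s},
\]
and extend $F$ smoothly to $\R^3$. On $B_3(u_0)$ we have $\|F'\|<3.1$. The identity
\[
f'(s,t)(\bar s-s,\bar t-t)=\frac{1+\sigma\bar s}{1+\sigma s}\,\big(f(\bar s,\bar t)-f(s,t)\big)
\]
gives \eqref{tcc} there with the constant $6\sigma/(1-3\sigma)<1/10$. Choose $\lambda_1=1/10$ and $\omega_2=q^2/9$. Let all other $\lambda_k$ be $0$ and all other $\omega_k$ be $1/9$.

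Take $y^\delta=3(0,b,d)$ with $b\ge0$ and $d>0$ small. The coordinates $(s,t)$ do not depend on the noise. For $k=0,1,2,3$ they are
\[
(0,1),\quad(\sigma,0),\quad(0.9\sigma,\,0.1),\quad(\sigma',0),\qquad\text{where }\sigma'=(0.9+0.01/q)\sigma\ne\sigma.
\]
The third coordinate satisfies $w_1=b/q$ and $w_3=qb$, and the iteration is constant from $k=3$ on. Thus $\Psi(0,y^\delta)$ and $\Psi(2,y^\delta)$ stay away from zero, while
\[
\Psi(1,y^\delta)=9(1+a)\big((1-q^{-2})^2b^2+d^2\big),\qquad\Psi(k,y^\delta)=9(k+a)d^2\quad(k\ge3).
\]
For small $d$, the choice $b=0$ gives $k_*=1$, and the choice $b=2d/(1-q^{-2})$ gives $k_*=3$. Let $d\to0$ along a sequence and alternate between these choices. Assumption~\ref{A2} holds because every residual has norm at least $3d$. Property (B) holds as well. But $u_{k_*}^\delta$, which is not random, has the two cluster points $(\sigma,0,0)$ and $(\sigma',0,0)$. Hence \eqref{goal} fails for every choice of $u^\dagger$.

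\subsection{Without (B) the mean-square error may diverge}

On rare paths the noise carries the iterates out of $\B$ before $k_*$, and outside $\B$ the size of $F'$ is unrestricted. Let $P=2$ and $U=\R^2\times\ell^2$, with points $u=(s,t,x)$, where $x=(x_n)_{n\ge2}$. Take $u_0=(0,1,0)$, $\omega_k=1/9$, $\lambda_k=0$ and $a=27$.

For $n\ge2$ put $N=n^2$ and $\xi_{n,j}=5\big(1-(1-n^{-2})^j\big)$. These numbers increase strictly with $j$, and $\xi_{n,N}>5(1-1/e)>3$. Choose $\phi_n\in C_c^\infty(\R)$, supported in $(3,\infty)$, such that
\[
\phi_n(\xi_{n,N})=\frac{2^Nn}{5-\xi_{n,N}}
\]
and the support contains no other $\xi_{n,j}$. Define
\[
F_0(u)=3t\in\R,\qquad F_1(u)=3\Big(\big(x_n/n+s\phi_n(x_n)\big)_{n\ge2},\,0\Big)\in\ell^2\times\R.
\]
Near any point only finitely many of the terms $\phi_n(x_n)$ are nonzero, so $F$ is smooth on $U$. On $B_3(u_0)$ each $F_i$ agrees with a linear map of norm at most $3$. With $e_n$ the $n$th unit vector, take
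\[
y_0^\delta=0,\qquad y_1^\delta=\tfrac3n(5e_n,1),\qquad\delta=3\sqrt{26}/n.
\]
The last component of $F_1$ vanishes, so Assumption~\ref{A2} holds with $\varkappa=1/\sqrt{26}$. The exact iteration moves from $u_0$ to $0$ when the index $0$ is first drawn, and stays there. Hence (S) holds, and $u_{k_*}^\delta\to0$ almost surely by Theorem~\ref{main}.

Now consider the event $i_0=\dots=i_N=1$, $i_{N+1}=0$, of probability $2^{-N-2}$. On it,
\begin{gather*}
u_k^\delta=(0,1,\xi_{n,k}e_n)\quad(k\le N),\\
u_{N+1}^\delta=(2^N,1,\xi_{n,N+1}e_n),\qquad u_{N+2}^\delta=(2^N,0,\xi_{n,N+1}e_n).
\end{gather*}
Later values of $x_n$ are among the $\xi_{n,j}$ with $j>N$, which lie outside the support of $\phi_n$. So $s$ remains equal to $2^N$. For $k\le N+1$ we have $t=1$, and thus $\Psi(k,y^\delta)\ge9\cdot27$. On the other hand,
\[
\Psi(N+2,y^\delta)\le9\cdot26\,\frac{N+29}{N}<9\cdot27
\]
for large $n$. Therefore $k_*\ge N+2$ on this event, and
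\[
\E\|u_{k_*}^\delta\|^2\ge2^{-N-2}\,4^N\to\infty.
\]
A mean-square limit would have to equal the almost sure limit $0$, so \eqref{goal} fails.

\section{Conclusion}

Under Assumptions~\ref{A1} and~\ref{A2}, the convergence of IRSGD with the Hanke--Raus rule rests on the two sides of \eqref{key}. The lower bound makes the exact residuals square summable and controls the effect of the noise. The upper bound gives \eqref{cauchy}, and with it convergence for exact data. The stopped iterates then approach the solution set almost surely. They converge in mean square to one solution under (S) and (B), and neither property can be dropped. By Corollary~\ref{cor}, (B) can always be secured by restricting $F$ to a bounded set containing $B_R(\hat u)$, that is, by ending the search for $k_*$ when the iterates leave that set.

\end{document}
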